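# Sharp Learning Rates for Gradient-Dominated Pairwise Learning with Many Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient dominance is the usual route to fast rates in nonconvex learning, and it allows a continuum of minimizers. For pointwise losses this does no harm, since every minimizer of a gradient-dominated empirical risk generalizes in any dimension. We ask whether this remains true for pairwise losses. It does not, and we determine the rates that hold instead. We first show that, up to $O(1/n)$ in expectation, the excess risk of any empirical risk minimizer equals the degenerate term of the Hoeffding decomposition. This gives dimension-free fast rates for pairwise losses of negative type. For general losses, we determine the worst-case excess risk of empirical risk minimization and of gradient descent up to logarithmic factors, jointly in the sample size $n$, the dimension $d$ and the optimal risk. With decaying step sizes and condition number $\kappa$, gradient descent needs about $d^{\kappa}$ samples to reach the rate $1/n$, and its dimension-free rate is $n^{-2/(\kappa+1)+o(1)}$. When the optimal risk is $1/n$, its rate is $\min\{d,n\}/n^2$ rather than $1/n^2$. No stopping rule improves these rates.

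## 1 Introduction

In ranking, metric learning, minimum error entropy regression and moment matching, a model is scored on two examples at a time. The empirical risk is then a U-statistic. The usual approach to its generalization is to take a pointwise argument and handle the dependence between pairs, and the resulting rates usually agree with the pointwise ones.

Li and Liu [1] carried out this program for nonconvex losses. Under the gradient dominance, or Polyak–Łojasiewicz (PL), condition, they give excess risk bounds of order $F^*/n+1/n^2$ once $n\gtrsim\kappa^2d$. Here $F^*$ is the optimal population risk and $\kappa$ is the condition number.

Three issues remain. Firstly, their argument localizes around one fixed population minimizer, which requires the minimizer to be unique, while the PL condition permits many. Secondly, pointwise learning is now known to need neither uniqueness nor a condition on $d$ when the empirical risk is PL [6], [8], and one would expect the same for pairs. Thirdly, we know of no lower bound that tests this expectation. We therefore ask: *when a gradient-dominated pairwise risk has many minimizers, does it matter which one is returned, and does gradient descent return a good one?*

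Our contributions are as follows.

- We identify what separates pairwise from pointwise learning. The PL condition forces every empirical risk minimizer (ERM) to generalize to pairs with *one* new example. What remains, for pairs of two new examples, is the degenerate Hoeffding term. For losses of negative type this term has a favorable sign, and every ERM has excess risk $O(\kappa F^*/n)$ in any dimension.
- For general losses with $F^*\le L$, the worst-case excess risk of a bounded ERM is $Lm/n$ up to a logarithm, where $m=\min\{d,n\}$. Without a norm bound it is of order $L$, even for $d=2$.
- For gradient descent (GD), we prove matching upper and lower bounds of order
$$\frac Ln+\frac mn\min\Big\{L,\,(nm)^{-1/(\bar\kappa+1)}\Big\}.$$
Here $\bar\kappa=\kappa$ for decaying step sizes, and $\bar\kappa$ is an explicit function of $\kappa$ and $\eta$ for a constant step size $\eta$.

Section 2 discusses earlier work, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendices contain a comparison table and auxiliary lemmas.

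## 2 Related Work

**Algorithmic stability.** Stability bounds for convex pairwise learning are developed in [2]. Under the empirical PL condition, stochastic gradient methods for pairwise losses have been given the rates $n^{-2/3}$ [3] and $n^{-(2\kappa+1)/(4\kappa+1)}$ [4]. For pointwise losses, stability under the PL condition was studied in [5], and Lei and Ying [6] obtained a bound of order $1/n$ plus the optimization error. Dimension-free rates of order $1/n^2$ under low noise appear in [7]. Nguyen-Cung and Nguyen [8] prove such rates for every ERM under empirical PL. Like [8], our Theorem 2 compares optimal values of neighboring samples instead of their minimizers.

**Uniform convergence.** Localized uniform convergence of gradients is due to Xu and Zeevi [9] and was extended to pairs in [1]. Clémençon, Lugosi and Vayatis [10] derive fast rates for ranking by showing that the degenerate Hoeffding term is negligible under complexity assumptions. In our setting this is the one term that the PL condition leaves uncontrolled.

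**Lower bounds.** ERM and GD can overfit in stochastic convex optimization [13], [14]. We borrow from [15] the idea of making GD record the sample in its iterate. Our construction must also keep every empirical risk globally PL and, to obtain the exact exponent, waste almost none of the smoothness or PL constant. Its main tool is the smooth extension theorem in [17]. The matching upper bound uses the exact contraction rate of GD under the PL condition [16].

## 3 Main Results

### 3.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $P$. The loss $f(w;z,z')$, $w\in\mathbb R^d$, is measurable and, without loss of generality, symmetric in $z,z'$. Put
$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j),\qquad F^*=\inf F .$$
A function is $M$-smooth if its gradient is $M$-Lipschitz.

**Assumption 1.** Each $f(\cdot;z,z')$ is nonnegative and $1$-smooth, and $f(0;z,z')\le1$.

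**Assumption 2.** For a fixed $\kappa>1$ and almost every $S$,
$$F_S(w)-\inf F_S\le\frac\kappa2\|\nabla F_S(w)\|^2\qquad\text{for all }w.\tag{1}$$

**Remark 1.** A $\beta$-smooth loss that is bounded at the origin, with PL parameter $\mu$, takes this form after rescaling. Then $\kappa=\beta/\mu$, and step size $1$ corresponds to $1/\beta$.

Let $\mathcal P(n,d,L)$ be the set of problems $(f,P)$ that satisfy both assumptions and have $F^*\le L$. We call a problem *regular* if (1) holds for every $S$ and also with $F$ in place of $F_S$. All our lower bounds use regular problems, so they apply under both the empirical and the population PL condition.

Throughout, $n^{-2}\le L\le1$ and
$$m=\min\{d,n\},\qquad \tau=\min\{1,\,d\log n/n\}.$$
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and the step size parameters $\eta_1,\theta$ below. We assume that $n$ exceeds such a constant.

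### 3.2 Uniform Convergence of Gradients

Write $D_S=\nabla F-\nabla F_S$. We need a uniform bound that does not refer to any particular minimizer.

**Theorem 1.** *Under Assumption 1, with probability at least $1-n^{-6}$, all $w,w'$ of norm at most $n$ satisfy*
$$\|D_S(w)\|^2\le C\tau\big(F(w)+F_S(w)\big)+Cn^{-4},$$
$$\|D_S(w)-D_S(w')\|^2\le C\tau\|w-w'\|^2+Cn^{-4}.$$

**Remark 2.** Bernstein's inequality would add a term $\tau^2$ to the first bound, which is too large under low noise. On this ball we always have $\|D_S\|^2\le Cn^2$. Hence both bounds also hold in expectation at data-dependent points.

### 3.3 Empirical Risk Minimizer

An ERM is any measurable choice $\hat w=\hat w(S)\in\arg\min F_S$. Define
$$G_S(w)=\frac1n\sum_i\mathbb E_z f(w;z_i,z),\qquad Q_S=F_S-2G_S+F .$$
Thus $G_S$ is the risk on pairs with one new example, and $Q_S$ is the degenerate part of the Hoeffding decomposition of $F_S$. The loss has *negative type* if $\sum_{i,j}c_ic_jf(w;z_i,z_j)\le0$ for all $w$, all finite families $(z_i)$, and all reals with $\sum_ic_i=0$.

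**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\ge8\kappa$. Every ERM satisfies*
$$0\le\mathbb E\big[G_S(\hat w)-F_S(\hat w)\big]\le\frac{16\kappa F^*}{n},\qquad 
\Big|\mathbb E\big[F(\hat w)-F^*-Q_S(\hat w)\big]\Big|\le\frac{32\kappa F^*}{n}.$$
*If the loss has negative type, then $\mathbb EF(\hat w)-F^*\le33\kappa F^*/n$.*

**Remark 3.** Pointwise losses $\ell(w;z)+\ell(w;z')$ have negative type. For any residual map $e_w$, so do the pairwise least squares loss $\|e_w(z)-e_w(z')\|^2$ and the Gaussian minimum error entropy loss $1-\exp(-\|e_w(z)-e_w(z')\|^2)$. Adding a regularizer preserves the property. For such losses, the low-noise rate $1/n^2$ of [1] holds in expectation, without uniqueness and without any condition on $d$.

**Theorem 3.**

*(a) For every problem in $\mathcal P(n,d,L)$, every ERM satisfies $\mathbb EF(\hat w)\le CF^*$. If $\|\hat w\|\le n$ almost surely, then $\mathbb EF(\hat w)-F^*\le C\tau L$.*

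*(b) Some regular problem in $\mathcal P(n,d,L)$ has an ERM with $\|\hat w\|\le n$ such that $F(\hat w)-F^*\ge cLm/n$ with probability at least $c$. If $d\ge2$ and the norm is unrestricted, the same holds with $cL$ in place of $cLm/n$.*

**Remark 4.** The difference from pointwise learning has a simple source. Replacing one example gives weight $2/n$ to pairs with one new member, and (1) controls the resulting change of risk to within $O(1/n^2)$. Replacing two examples gives the new pair a weight of order $1/n^2$, which is no larger than this error.

### 3.4 Gradient Descent

As in [1], let
$$w_1=0,\qquad w_{t+1}=w_t-\eta_t\nabla F_S(w_t),\qquad \eta_t=\eta_1t^{-\theta},$$
with $\eta_1\in(0,1]$ and $\theta\in[0,1)$. Define
$$\rho_t=\prod_{s<t}\Big(1-\frac{\eta_s}\kappa\Big),\qquad \Lambda_t=\prod_{s<t}(1+\eta_s),\qquad N=\min\{t:\Lambda_t/\rho_t\ge\sqrt{nm}\},$$
$$\Gamma=\frac Ln+\frac mn\min\{L,\rho_N^2\}.$$

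**Theorem 4.** *For every problem in $\mathcal P(n,d,L)$ and every $T$,*
$$\mathbb EF(w_{T+1})-F^*\le C\,\Gamma\log n+2\kappa^2\rho_{T+1}^2 .$$
*For losses of negative type, $C\Gamma\log n$ can be replaced by $66\kappa F^*/n$.*

**Theorem 5.** *For some regular problem in $\mathcal P(n,d,L)$, with probability at least $c$,*
$$F(w_{T+1})-F^*\ge\Gamma/(\log n)^{C}\qquad\text{simultaneously for all }T\ge1.$$

**Remark 5.** The last term of Theorem 4 is $O(L/n)$ after polylogarithmically many steps. So $\Gamma$ is the worst-case rate up to logarithms, even with data-dependent stopping. To put it in closed form, set
$$\bar\kappa=\frac{\log(1+\eta_1)}{-\log(1-\eta_1/\kappa)}\quad(\theta=0),\qquad\qquad\bar\kappa=\kappa\quad(\theta>0).$$
The definition of $N$ gives
$$\Lambda_N/\rho_N\asymp\sqrt{nm},\qquad\sum_{s<N}\eta_s=O(\log n).\tag{2}$$
The quantity $\log\Lambda_N+\bar\kappa\log\rho_N$ is zero for $\theta=0$. For $\theta>0$ it is $O(\sum_{s<N}\eta_s^2)=o(\log n)$. Therefore
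$$\rho_N^2=(nm)^{-1/(\bar\kappa+1)}\,n^{o(1)},$$
and the last factor is of constant order if $\theta=0$ or $\theta>1/2$.

**Remark 6.** For $L=1$ the rate is, up to $n^{o(1)}$,
$$\frac1n\Big(1+\big(m^{\bar\kappa}/n\big)^{1/(\bar\kappa+1)}\Big).$$
When $\bar\kappa>1$, the rate $1/n$ therefore begins at $n\approx d^{\bar\kappa}$, and the rate for $d\ge n$ is $n^{-2/(\bar\kappa+1)}$. For the standard step size $1/\beta$, GD has a dimension-free $\tilde O(1/n)$ rate **if and only if $\kappa\le2$**.

**Remark 7.** For $L=1/n$ and $\bar\kappa>1$, both bounded ERM and GD have worst-case rate $m/n^2$ up to logarithms. With $d\asymp\sqrt n$ this is $n^{-3/2}$, although $n\gg\kappa^2d$. So the $1/n^2$ bounds of [1, Theorems 5 and 7] need an additional hypothesis, such as uniqueness. The relevant step in [1] is the inequality $\|\nabla F(w)\|\ge\mu\|w-w^*\|$ for a fixed $w^*$. The PL condition gives it only for the minimizer nearest to $w$.

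**Remark 8.** These are worst-case statements. The hard losses depend on $n,d,L,\kappa$ and, in Theorem 5, on the step sizes.

## 4 Proofs

Every nonnegative $1$-smooth function $g$ satisfies
$$\|\nabla g(w)\|^2\le2g(w),\qquad g(w)\le2g(w')+\|w-w'\|^2.\tag{3}$$
The first inequality follows from $g(w-\nabla g(w))\ge0$. The second follows from the first and the quadratic upper bound at $w'$. We apply (3) to averages of losses, to $F-F^*$, and to $F_S-V(S)$, where $V(S)=\inf F_S\in[0,1]$. Note that $\mathbb EV(S)\le F^*$.

### 4.1 Proof of Theorem 1

If $\tau=1$, both bounds hold deterministically, by (3) and because $D_S$ is $2$-Lipschitz.

Otherwise, take an $n^{-2}$-net of the ball with at most $(3n^3)^d$ points, and a $1/2$-net of the unit sphere with at most $5^d$ points. For $w,w'$ in the first net and $e$ in the second, apply Lemma 4 of Appendix B with $x=Cd\log n$ to
$$q=\langle e,\nabla f(w;\cdot,\cdot)\rangle\qquad\text{and}\qquad q=\langle e,\nabla f(w;\cdot,\cdot)-\nabla f(w';\cdot,\cdot)\rangle .$$
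These kernels satisfy $q^2\le2f(w;\cdot,\cdot)$ and $q^2\le\|w-w'\|^2$, respectively. A union bound and the inequality $\|v\|\le2\max_e\langle e,v\rangle$ prove both claims on the net. By (3) and the Lipschitz property of $D_S$, they extend to the ball with an additive error $Cn^{-4}$. ∎

### 4.2 Proof of Theorem 2

We first show that $F$ inherits an approximate PL inequality.

**Lemma 1.** *If $n\ge4\kappa$, then $\mathbb EV(S)\ge(1-2\kappa/n)F^*$, and for all $w$,*
$$F(w)-F^*\le\kappa\|\nabla F(w)\|^2+4\kappa F^*/n.\tag{4}$$

*Proof.* For fixed $w$, Hoeffding's variance bound [19] and (3) give $\mathbb E\|D_S(w)\|^2\le\frac2n\mathbb E\|\nabla f(w;z,z')\|^2\le\frac4nF(w)$. Taking expectations in (1) yields
$$F(w)-\mathbb EV(S)\le\frac\kappa2\|\nabla F(w)\|^2+\frac{2\kappa}nF(w).$$
Along a minimizing sequence for $F$, the gradient tends to zero by (3). This proves the first claim. For (4), use $\mathbb EV(S)\le F^*$ and rearrange. ∎

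Now choose $i$ uniformly at random, and form $S'$ by replacing $z_i$ with an independent example $z$. Let
$$f_0=\frac1{n-1}\sum_{j\ne i}f(\cdot;z_i,z_j),\qquad f_1=\frac1{n-1}\sum_{j\ne i}f(\cdot;z,z_j),$$
so that $F_{S'}=F_S+\frac2n(f_1-f_0)$. Below, all functions are evaluated at $\hat w(S)$.

Since $\nabla F_S=0$ there, (3) gives $\|\nabla F_{S'}\|^2\le16(f_0+f_1)/n^2$. Applying (1) to $S'$ and multiplying by $n/2$, we obtain
$$0\le f_1-f_0+\frac n2\big(V(S)-V(S')\big)\le\frac{4\kappa}n(f_0+f_1).$$
We have $\mathbb Ef_0=\mathbb EV(S)\le F^*$. The display implies $f_1\le3f_0+n$, so $f_1$ is integrable, and $\mathbb Ef_1=\mathbb EG_S$. Since $S$ and $S'$ have the same law, the optimal values cancel in expectation. Using $4\kappa/n\le1/2$, we get $0\le\mathbb E(f_1-f_0)\le16\kappa F^*/n$. This is the first claim.

The second claim follows from the first, Lemma 1 and the identity
$$F-F^*-Q_S=2(G_S-F_S)+\big(V(S)-F^*\big).$$

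Finally, suppose the loss has negative type. Give weight $1/n$ to each training example and weight $-1/M$ to each of $M$ new examples. Drop the nonnegative diagonal terms and average over the new examples. This gives $(1-\frac1n)F_S-2G_S+(1-\frac1M)F\le0$. Letting $M\to\infty$ shows that $Q_S\le F_S/n$, and the last claim follows. ∎

### 4.3 Proof of Theorem 3

**Upper bounds.** Form $S'$ by resampling a uniformly random set of $k=\lfloor n/(12\kappa)\rfloor$ examples. Let $p_1$ and $p_2$ be the fractions of pairs with one and two resampled members. Then $p:=p_1+p_2\le2k/n\le1/(6\kappa)$, and $p_2\ge c$.

Let $f_1$ and $f_2$ be the average losses over these two kinds of pairs in $S'$. Let $f_0$ be the average over the pairs of $S$ that were removed. Then $F_{S'}=F_S-pf_0+p_1f_1+p_2f_2$. At $\hat w(S)$, nonnegativity, (1) and (3) give
$$p_1f_1+p_2f_2\le F_{S'}\le V(S')+3\kappa\big(p^2f_0+p_1^2f_1+p_2^2f_2\big).$$
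Hence $p_2f_2/2\le V(S')+f_0$. Since $\mathbb Ef_2=\mathbb EF(\hat w)$ and $\mathbb Ef_0=\mathbb EV(S)$, we conclude that $\mathbb EF(\hat w)\le4F^*/p_2$.

If $\|\hat w\|\le n$, Theorem 1 now gives
$$\mathbb E\|\nabla F(\hat w)\|^2=\mathbb E\|D_S(\hat w)\|^2\le C\tau L+Cn^{-4}.$$
Together with (4), this proves (a).

**A family of hard losses.** The following family is also used for Theorem 5. Let $1\le k\le n$, and let $z=(j,\xi,\xi')$ be uniform on $[k]\times\{\pm1\}^2$. Write $w=(u,v)$ with $u\in\mathbb R$. The ingredients are:

- numbers $\epsilon,u_*>0$ and $\nu\in[1/\kappa,1]$;
- real functions $\psi_1(v),\dots,\psi_k(v)$;
- a cutoff $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[-u_*,u_*]$;
- a function $\Phi(w;z)$ that vanishes for $|u|\le u_*$.

All functions have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere. Put
$$h(w;z)=\frac\epsilon2\zeta(u)\big(\xi\sin\psi_j(v)+\xi'\cos\psi_j(v)\big).$$
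With $g=u-h(w;z)$ and $g'=u-h(w;z')$, define
$$f(w;z,z')=\frac\nu2\Big[\Big(1-\frac1n\Big)gg'+\frac{g^2+g'^2}{2n}+\epsilon^2\Big]+\frac{\Phi(w;z)+\Phi(w;z')}2 .\tag{5}$$
The $1/n$ terms turn the U-statistic into an ordinary moment matching objective. With bars denoting sample means, and since $\mathbb Eh=0$,
$$F_S=\frac\nu2\big[(u-\bar h)^2+\epsilon^2\big]+\bar\Phi,\qquad F=\frac\nu2\Big[u^2+\frac{\mathbb Eh^2}n+\epsilon^2\Big]+\mathbb E\Phi.\tag{6}$$
Note that $\mathbb Eh^2=\epsilon^2\zeta(u)^2/4$ does not depend on $v$.

**Lemma 2.** *Let $\sigma\le c$. Suppose that for every $z$,*
$$\epsilon\le\sigma u_*,\quad\|\nabla h\|\le\sigma,\quad(|u|+\epsilon)\|\nabla^2h\|\le\sigma,\quad|\Phi|\le\sigma u^2,\quad|\partial_u\Phi|\le\sigma|u| .$$
*Suppose also that $\|\nabla^2_{vv}\Phi\|\le\lambda$, and that the other blocks of $\nabla^2\Phi$ have norm at most $\sigma$. Then:*

1. *$f$ is nonnegative and $(\max\{\nu,\lambda\}+C\sigma)$-smooth;*
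2. *$F$ and every $F_S$ satisfy (1) with $(1+C\sigma)/\nu$ in place of $\kappa$, and $\min F_S=\nu\epsilon^2/2$;*
3. *$F^*\le\epsilon^2$ and $F(w)-F^*\ge\nu u^2/4$.*

*Proof.* Write $h'=h(w;z')$. The bracket in (5) equals
$$u^2+\epsilon^2-u(h+h')+(1-\tfrac1n)hh'+\tfrac1{2n}(h^2+h'^2).$$
Since $|h|\le\epsilon$, the terms containing $h$ or $h'$ have Hessian $O(\sigma)$. So $\nabla^2f$ is within $O(\sigma)$ of a block diagonal matrix whose blocks have norms $\nu$ and at most $\lambda$.

Suppose $|u|\le u_*$. Then $gg'\ge-(g-g')^2/4\ge-\epsilon^2$, so $f\ge0$. Put $F_0=\frac\nu2\epsilon^2(1+\frac1{4n})$. By (6),
$$F_S-\frac{\nu\epsilon^2}2=\frac{(\partial_uF_S)^2}{2\nu},\qquad F-F_0=\frac{\nu u^2}2=\frac{(\partial_uF)^2}{2\nu}.$$
Both expressions attain zero in this region.

Suppose $|u|>u_*$. Then each of $f$, $F_S-\nu\epsilon^2/2$ and $F-F_0$ equals $\frac\nu2u^2(1+O(\sigma))$. Also $\partial_uF_S$ and $\partial_uF$ equal $\nu u(1+O(\sigma))$. All the claims follow, with $F^*=F_0$. ∎

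Let $x=\frac1n\sum_i\xi_ie_{j_i}$ and $x'=\frac1n\sum_i\xi_i'e_{j_i}$, both in $\mathbb R^k$. For $|u|\le u_*$ we have $\bar h=\epsilon Y(v)$, where
$$Y(v)=\frac12\sum_j\big(x_j\sin\psi_j(v)+x_j'\cos\psi_j(v)\big).$$

**Lemma 3.** *Let $v$ be a function of $x$ such that $\psi_j(v)=\frac\pi2\operatorname{sign}x_j$ whenever $|x_j|\ge1/(8\sqrt{nk})$. Then $Y(v)\ge\frac1{16}\sqrt{k/n}$ with probability at least $1/128$.*

*Proof.* The variable $X=nx_j$ has $\mathbb EX^2=n/k$ and $\mathbb EX^4\le4(n/k)^2$. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Hence $\mathbb E\|x\|_1\ge\frac12\sqrt{k/n}$.

We always have $x_j\sin\psi_j(v)\ge|x_j|-1/(4\sqrt{nk})$. The cosine terms have mean zero, because the signs $\xi_i'$ are independent of everything else. So $\mathbb EY\ge\frac18\sqrt{k/n}$. By Cauchy–Schwarz, $\mathbb EY^2\le\frac k4\mathbb E(\|x\|^2+\|x'\|^2)=k/(2n)$. The claim follows from $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$. ∎

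**Lower bounds.** Take $\Phi=0$, $u_*=1$ and $\nu=(1+1/\kappa)/2$. Fix a smooth cutoff $\zeta$ supported in $[-2,2]$, and let $\epsilon=c\sqrt L$. If the first two derivatives of the $\psi_j$ are bounded by absolute constants, Lemma 2 applies with $\sigma=C\epsilon$. For small $c$, the problem is then regular and lies in $\mathcal P(n,d,L)$. For *every* $v$, the point $(\epsilon Y(v),v)$ minimizes $F_S$, and its excess risk is at least $\nu\epsilon^2Y(v)^2/4$.

For $d\ge2$, take $k=\min\{d-1,n\}$ and $\psi_j(v)=v_j$. Choose $v_j=\frac\pi2\operatorname{sign}x_j$ for $j\le k$, and set any other coordinates to zero. This ERM has norm at most $n$, and Lemma 3 gives the bound $cLm/n$.

If the norm is unrestricted, take $k=n$ and $v\in\mathbb R$. Choose the $\psi_j$, with uniformly bounded derivatives, so that $(\psi_j(i))_{j\le n}$ runs through $\{\pm\pi/2\}^n$ for $i=1,\dots,2^n$. Choosing the $i$ that matches the signs of $x$ gives the bound $cL$.

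For $d=1$, let $z$ be a random sign and take
$$f(w;z,z')=\tfrac14\big[(w-\sqrt Lz)^2+(w-\sqrt Lz')^2\big].\tag{7}$$
This problem is regular. Its ERM has excess risk $L\bar z^2/2$, which is at least $cL/n$ with probability at least $c$. ∎

### 4.4 Proof of Theorem 4

We use stability up to time $N$ and uniform convergence after it.

**Step 1: convergence.** By Lemma 5 of Appendix B, $F_S(w_t)-V(S)\le\rho_t^2$. Hence $\|\nabla F_S(w_t)\|\le\sqrt2\rho_t$ by (3). Since $\eta_t\rho_t=\kappa(\rho_t-\rho_{t+1})$ and $\rho_t\to0$, the iterates converge to an ERM $w_\infty$, and
$$\|w_t\|\le\sqrt2\kappa,\qquad\|w_t-w_\infty\|\le\sqrt2\kappa\rho_t.\tag{8}$$

**Step 2: stability.** For a pair of indices $I$, let $S^I$ be $S$ with those two examples resampled. We have $\|\nabla f(w;\cdot,\cdot)\|\le\sqrt2+\|w\|$, so $\|\nabla F_S(w_t)-\nabla F_{S^I}(w_t)\|\le C/n$. As in [11], the distance $\delta_t$ between the two runs satisfies $\delta_{t+1}\le(1+\eta_t)\delta_t+C\eta_t/n$. By (2), almost surely,
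$$\|w_N(S)-w_N(S^I)\|\le\gamma:=C\Lambda_N/n\le C\rho_N\sqrt{m/n}.$$

**Step 3: the gradient gap at time $N$.** We adapt the second moment bound of [12] to pairs. The vector $D_S(w_N)$ is the average over $I$ of
$$g_I=\nabla F(w_N)-\nabla f(w_N;z_I).$$
Let $E_I$ integrate out the two examples $z_I$. These operators are commuting orthogonal projections in $L^2$.

Replacing $w_N(S)$ by $w_N(S^I)$ changes $g_I$ by at most $2\gamma$ and makes its $E_I$-mean zero. So $\|E_Ig_I\|\le2\gamma$. Similarly, $\|(1-E_{I'})g_I\|\le2\gamma$ when $I'$ is disjoint from $I$. For disjoint pairs, therefore,
$$\mathbb E\big\langle(1-E_I)g_I,(1-E_{I'})g_{I'}\big\rangle=\mathbb E\big\langle(1-E_{I'})g_I,(1-E_I)g_{I'}\big\rangle\le4\gamma^2 .$$
Each $I$ meets at most a fraction $4/n$ of all pairs. For those pairs we use Cauchy–Schwarz and $\mathbb E\|g_I\|^2\le4\mathbb E(F+F_S)(w_N)$, which follows from (3) and symmetry. Thus
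$$\mathbb E\|D_S(w_N)\|^2\le16\gamma^2+\frac{32}n\mathbb E(F+F_S)(w_N).$$
By (3), (8) and Theorem 3(a), the last expectation is at most $C(L+\rho_N^2)$. Hence $\mathbb E\|D_S(w_N)\|^2\le C(L+m\rho_N^2)/n$.

**Step 4: after time $N$.** Theorem 1 and (8) give
$$\mathbb E\|D_S(w_\infty)-D_S(w_N)\|^2\le C\tau\rho_N^2+Cn^{-4}.$$
Since $\nabla F(w_\infty)=D_S(w_\infty)$, inequality (4) yields $\mathbb EF(w_\infty)-F^*\le C(L/n+\tau\rho_N^2)$. Theorem 3(a) bounds the same quantity by $C\tau L$. The smaller of the two bounds is at most $C\Gamma\log n$.

Finally, (3) and (8) give
$$F(w_{T+1})-F^*\le2\big(F(w_\infty)-F^*\big)+2\kappa^2\rho_{T+1}^2 .$$
For losses of negative type, apply Theorem 2 to $w_\infty$ instead. ∎

### 4.5 Proof of Theorem 5

On the problem (7), padded with unused coordinates, we have $\|w_{T+1}\|\ge\eta_1\sqrt L|\bar z|$ for all $T\ge1$. This gives the lower bound $cL/n$. It also proves the theorem when $m\le C_0\log n$, for any constant $C_0$. It therefore suffices to construct a problem that attains the second term of $\Gamma$ when
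$$k:=\lfloor m/(C_0\log n)\rfloor\ge1 .$$

We use the loss (5), with $u$ acting as a clock. The first step records $x$. The second maps it into a very small ball while preserving small distances. The following steps expand that ball as fast as smoothness allows. At time $N$ the ball is large enough for the functions $\psi_j$ to read the signs of $x$.

**Step 1: parameters.** Put
$$\delta=\frac1{\log n},\qquad\lambda=1-\delta,\qquad\nu=\frac{1+\delta}\kappa,\qquad\omega=\eta_N\delta^2,\qquad\ell=\frac1{8\sqrt{nm}} .$$
By (2), $N$ and $1/\omega$ are at most $(\log n)^C$. Also $N\ge4$ for large $n$. Translate the coordinates so that GD starts from $u=1$, $v=0$.

For $t\le N$, define $u_t=\prod_{s<t}(1-\eta_s\nu)$, and put $u_*=u_N$. Since $\delta\sum_{s<N}\eta_s=O(1)$,
$$u_t\asymp\rho_t,\qquad\prod_{s<t}(1+\eta_s\lambda)\asymp\Lambda_t\qquad(t\le N).\tag{9}$$

The vector $x$ lies in the grid $\mathcal X=(n^{-1}\mathbb Z\cap[-1,1])^k$. Let $J:\mathcal X\to\mathbb R^{d'}$ be the map of Lemma 7 at scale $\ell$, so that $d'\le Ck\log n$. Write $v=(a,y)\in\mathbb R^k\times\mathbb R^{d'}$. For large $C_0$ we have $1+k+d'\le d$. Any other coordinates are unused.

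**Step 2: one potential for each step.** We construct $\lambda$-smooth functions $\phi_t(v;z)$, $t<N$, with
$$\|\nabla\phi_t\|\le C\omega u_t,\qquad|\phi_t|\le C\omega^2u_t^2.\tag{10}$$
At the same time we follow the recursion $v_1=0$, $v_{t+1}=v_t-\eta_t\nabla\bar\phi_t(v_t)$.

*For $t=1$,* let $\phi_1=-\frac12\omega^2\xi\sin(a_j/\omega)$. Then $v_2=(\alpha x,0)$, where $\alpha=\eta_1\omega/2$.

*For $t=2$,* let $E_0=\{(\tilde x/\ell,0):\tilde x\in\mathcal X\}$. At $(\tilde x/\ell,0)$, prescribe the value $0$ and the gradient $(0,-J(\tilde x))$. At all points at distance at least $1$ from $E_0$, prescribe value and gradient zero.

These data satisfy the condition of Lemma 6 with $M=3$. Indeed, consider two data points at distance $s$. Their gradients differ by at most $s$. The inner product term vanishes unless exactly one point is in $E_0$, and then it is at least $-s^2/2$. The condition follows from $\frac34-\frac1{12}-\frac12>0$.

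The resulting $3$-smooth extension $\phi$ satisfies $|\phi|\le4$ and $\|\nabla\phi\|\le4$, since every point is within distance $1$ of a data point. Put $r=\alpha\ell$ and $\phi_2(v)=r^2\phi(v/r)/6$. Then
$$y_3=R_3J(x),\qquad R_3=\eta_2r/6.$$
Both $\phi_1$ and $\phi_2$ are $\frac12$-smooth and satisfy (10).

*For $3\le t<N$,* let $R_{t+1}=(1+\eta_t\lambda)R_t$ and
$$\phi_t(v)=-\lambda\int_0^{\|y\|}\min\{s,(2R_t-s)_+\}\,ds .$$
This function is $\lambda$-smooth, with $\|\nabla\phi_t\|\le R_t$ and $|\phi_t|\le R_t^2$. It equals $-\lambda\|y\|^2/2$ for $\|y\|\le R_t$. Since $\|J\|\le1$, induction gives $y_t=R_tJ(x)$ for $3\le t\le N$.

By (2) and (9), $R_t\asymp\omega\Lambda_t/\sqrt{nm}\le C\omega u_t$, which proves (10). For the same reason,
$$R:=R_N\asymp\omega u_* .$$

**Step 3: reading the signs.** For each $j$, the sets
$$E_j^\pm=\{J(\tilde x):\tilde x\in\mathcal X,\ \pm\tilde x_j\ge\ell\}$$
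are at distance at least $1/2$ from each other. Prescribe the value $\pi/2$ on $E_j^+$, and the value $-\pi/2$ at all points at distance at least $1/2$ from $E_j^+$, with zero gradients. Lemma 6 with $M=16\pi$ gives an extension $\tilde\psi_j$. Its gradient has norm at most $8\pi$, because every point is within $1/2$ of a data point. Put
$$\psi_j(v)=\tilde\psi_j(y/R),\qquad\epsilon=\omega^2\min\{R,\sqrt L\}.$$
Since $y_N=RJ(x)$ and $\ell\le1/(8\sqrt{nk})$, the point $v_N$ satisfies the hypothesis of Lemma 3.

**Step 4: assembling the loss.** Let $b_t=\eta_Nu_t/(3\kappa)$. For $t<N$ we have $u_t-u_{t+1}\ge3b_t$, so the intervals $[u_t-b_t,u_t+b_t]$, $t\le N$, are disjoint. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. Define
$$\Phi(w;z)=\sum_{t<N}\chi\Big(\frac{u-u_t}{b_t}\Big)\phi_t(v;z).$$
Choose a smooth cutoff $\zeta$ that vanishes for $|u|\ge u_*+b_N$, with $|\zeta'|\le C/b_N$ and $|\zeta''|\le C/b_N^2$.

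We check the hypotheses of Lemma 2 with $\sigma=C\delta^2$. Those on $\Phi$ follow from (10), the disjoint supports, and $\omega u_t/b_t=3\kappa\delta^2$. For $h$, note that $R\le b_N$ and that $h$ vanishes for $|u|\ge2u_*$. Hence
$$\|\nabla h\|\le C\epsilon/R\le C\omega^2,\qquad u_*\|\nabla^2h\|\le Cu_*\epsilon/R^2\le C\omega,\qquad\epsilon\le C\omega^3u_*.\tag{11}$$
For large $n$, we have $\max\{\nu,\lambda\}+C\sigma\le1$ and $(1+C\sigma)/\nu\le\kappa$. The loss at the initial point is $\nu(1+\epsilon^2)/2\le1$, and $F^*\le\epsilon^2\le L$. So the problem is regular and belongs to $\mathcal P(n,d,L)$.

**Step 5: the trajectory.** For $t<N$ and $u$ near $u_t$, formula (6) reads $F_S=\frac\nu2(u^2+\epsilon^2)+\bar\phi_t(v)$. By induction, the GD iterates up to time $N$ are exactly the points $(u_t,v_t)$ above. We keep this notation for the later iterates.

For $t\ge N$, put $H=\epsilon Y$ and $r_t=u_t-H(v_t)$. We claim that
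$$|u_t|\le u_*,\qquad r_t>0,\qquad H(v_t)\ge H(v_N).$$
This holds at $t=N$, because $|H|\le\epsilon<u_*$. Suppose it holds at $t$, and let $s=\eta_t\nu r_t\in(0,2u_*]$. Then
$$u_{t+1}=u_t-s,\qquad v_{t+1}=v_t+s\nabla H(v_t).$$
By (11), $s\|\nabla^2H\|\le1$. Therefore
$$0\le H(v_{t+1})-H(v_t)\le2s\|\nabla H(v_t)\|^2\le2s\sigma^2 .$$
It follows that $r_{t+1}\ge\big(1-\nu(1+2\sigma^2)\big)r_t>0$, since $\kappa>1$ and $n$ is large. Hence $-\epsilon<u_{t+1}<u_t$, and the claim holds at $t+1$.

We conclude that $u_t\ge\epsilon Y(v_N)$ for all $t\ge N$. The same is true for $t<N$, where $u_t\ge u_*\ge\epsilon$. By Lemmas 2 and 3, with probability at least $1/128$, every iterate satisfies
$$F(w_t)-F^*\ge c\,\epsilon^2\frac kn\ge\frac{c\,\omega^6}{\log n}\cdot\frac mn\min\{L,\rho_N^2\}.$$
Since $1/\omega\le(\log n)^C$, the theorem follows. ∎

## 5 Conclusion

Gradient dominance of a pairwise empirical risk guarantees generalization to one new example, but not to two. The gap is the degenerate Hoeffding term, which is harmless for losses of negative type. For general losses, we determined the worst-case rates of ERM and GD up to logarithmic factors, and found that the condition number enters the exponent of the sample size GD needs for a fast rate. Our upper bounds are in expectation and treat $\kappa$ as fixed. High-probability versions and the sharp rates of multi-pass stochastic gradient descent are not addressed here.

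## Appendix A: Comparison with the Related Work

Logarithms and optimization errors are omitted, and the last row uses Remark 5. All losses are smooth. Further assumptions can be found in the cited papers.

| Reference | Loss | Algorithm | Main conditions | Excess risk |
|---|---|---|---|---|
| [8] | pointwise | any ERM | empirical PL, low noise | $O(1/n^2)$ |
| [3] | pairwise | SGD | empirical PL | $O(n^{-2/3})$ |
| [1] | pairwise | ERM, GD | PL, $n\gtrsim\kappa^2d$, uniqueness (Remark 7) | $O(L/n+1/n^2)$ |
| Theorems 2, 4 | negative type | any ERM, GD | empirical PL | $O(L/n)$ |
| Theorem 3 | pairwise | worst bounded ERM | empirical PL | $\Theta(Lm/n)$ |
| Theorems 4, 5 | pairwise | GD | empirical PL | $\Theta\big(\frac Ln+\frac mn\min\{L,(nm)^{-1/(\bar\kappa+1)}\}\big)$ |

## Appendix B: Preliminaries of Section 4

The first lemma applies the method of mixtures [18] to U-statistics.

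**Lemma 4.** *Let $q$ be a symmetric kernel with $\mathbb Eq^2<\infty$. Let $U$ denote the average over pairs of distinct sample indices, and let $k=\lfloor n/2\rfloor$. For $x>0$, with probability at least $1-2e^{-x}$,*
$$(Uq-\mathbb Eq)^2\le\frac{4x}k\big(U(q^2)+3\mathbb Eq^2\big).$$

*Proof.* We may assume $\mathbb Eq^2>0$. Put $X=k(Uq-\mathbb Eq)$, $W=k(U(q^2)+\mathbb Eq^2)$ and $y=\mathbb EW$. For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. So, for all real $s$,
$$\mathbb E\exp\Big(s(q-\mathbb Eq)-\frac{s^2}2(q^2+\mathbb Eq^2)\Big)\le1 .$$
A U-statistic is an average, over permutations, of means of $k$ independent terms [19]. Jensen's inequality therefore gives $\mathbb Ee^{sX-s^2W/2}\le1$. Integrating over $s\sim\mathcal N(0,1/y)$ yields
$$\mathbb E\Big[\sqrt{\tfrac y{W+y}}\;e^{X^2/(2(W+y))}\Big]\le1 .$$
By Cauchy–Schwarz, $\mathbb Ee^{X^2/(4(W+y))}\le(\mathbb E\sqrt{1+W/y})^{1/2}\le2$. Markov's inequality finishes the proof. ∎

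The next rate is established in [16] for step size equal to the inverse smoothness constant, and smaller steps follow by enlarging that constant. We include a short proof.

**Lemma 5.** *Let $g$ be $1$-smooth with $\inf g=0$ and $g\le\frac\kappa2\|\nabla g\|^2$. For $0<\eta\le1$, the point $w^+=w-\eta\nabla g(w)$ satisfies $g(w^+)\le(1-\eta/\kappa)^2g(w)$.*

*Proof.* Put $q=\eta/\kappa<1$, and assume $g(w^+)>0$. Since $g$ is also $(1/\eta)$-smooth, every $y$ satisfies
$$g(y)\le g(w)-\frac\eta2\|\nabla g(w)\|^2+\frac{\|y-w^+\|^2}{2\eta}\le(1-q)g(w)+\frac{\|y-w^+\|^2}{2\eta}.$$
Where $g>0$, we have $\|\nabla\sqrt g\|\ge(2\kappa)^{-1/2}$. Fix $r>0$ and $0<a<(2\kappa)^{-1/2}$, and maximize $\sqrt{g(y)}-a\|y-w^+\|$ over $\|y-w^+\|\le r$. At a maximizer, $g>0$. It cannot be interior, because moving along $\nabla\sqrt g$ would increase the objective. So some $y$ at distance $r$ from $w^+$ has $\sqrt{g(y)}\ge\sqrt{g(w^+)}+ar$.

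Let $a\uparrow(2\kappa)^{-1/2}$ and write $s=r/\sqrt{2\kappa}$. We obtain
$$\big(\sqrt{g(w^+)}+s\big)^2\le(1-q)g(w)+s^2/q .$$
The choice $s=q\sqrt{g(w^+)}/(1-q)$ gives the claim. ∎

**Lemma 6** (Wells's extension theorem, see [17, Theorem 3.4]). *Let $E$ be a subset of a Hilbert space $\mathcal H$, and let $a:E\to\mathbb R$ and $G:E\to\mathcal H$. Suppose that for all $p,p'\in E$,*
$$a(p')\le a(p)+\frac12\langle G(p)+G(p'),p'-p\rangle+\frac M4\|p-p'\|^2-\frac1{4M}\|G(p)-G(p')\|^2 .$$
*Then some $M$-smooth function on $\mathcal H$ has values $a$ and gradients $G$ on $E$.*

**Lemma 7.** *For every finite $\mathcal X\subset\mathbb R^k$ and $\ell>0$, there is a $(1/\ell)$-Lipschitz map $J:\mathcal X\to\mathbb R^{d'}$, with $d'\le C\log(|\mathcal X|+1)$, such that $\|J\|\le1$ and $\|J(p)-J(p')\|\ge1/2$ whenever $\|p-p'\|\ge2\ell$.*

*Proof.* The Gaussian kernel is positive definite. So there are unit vectors $J_0(p)$ with
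$$\|J_0(p)-J_0(p')\|^2=2-2e^{-\|p-p'\|^2/(2\ell^2)}.$$
This quantity is at most $\|p-p'\|^2/\ell^2$, and it is at least $1$ when $\|p-p'\|\ge2\ell$. By the Johnson–Lindenstrauss lemma [20], the set $J_0(\mathcal X)\cup\{0\}$ maps into $\mathbb R^{d'}$ with every distance multiplied by a factor in $[1/2,1]$. Translate the image so that $0$ maps to $0$. ∎
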